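# Exact Convergence Rates of Resampling Algorithms for Least Trimmed Squares and the Role of Distant Starts

Claude

*Autonomous unpublished manuscript*

## Abstract

The least trimmed squares (LTS) estimator is usually approximated by drawing $K$ elemental starts, applying $k$ concentration steps to each, and keeping the best result. Hawkins and Olive (2002) showed that, with $p$ coefficients, the error of the best start is at least of order $K^{-1/p}$. They argued that concentration cannot improve this rate, and conjectured the bound $K^{-1/(2p)}$ for the computed estimator.

We find the exact order of the error for all sequences $K=K_n$ and $k=k_n$. We assume that $p$ is fixed, that the predictors have a positive continuous density satisfying a tail bound, and that the errors are independent of the predictors, with finite variance and a smooth symmetric unimodal density. Without concentration the order is $K^{-1/p}+n^{-1/2}$. With $k\ge1$ steps it is $\rho^k/K+n^{-1/2}$, for an explicit $\rho<1$. A single step thus lowers the number of starts needed for root-$n$ consistency from order $n^{p/2}$ to order $n^{1/2}$. The gain comes from the starts that lie very far from the true coefficients. We also give limit laws, rates for larger starts, and upper bounds for $L_1$ concentration.

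**KEY WORDS:** Concentration; Elemental Sets; LTA; LTS; Poisson Process.

## 1 Introduction

The data are $n$ cases from the linear model

$$y_i=x_i^T\beta+e_i,\qquad \beta\in\mathbb R^p. \tag{1.1}$$

A trial fit $b$ *covers* the $c$ cases with the smallest absolute residuals. The LTS criterion (Rousseeuw 1984) is the sum of their squared residuals, and the least trimmed absolute deviations (LTA) criterion is the sum of their absolute residuals.

Exact minimization is expensive, so one draws $K$ subsets of $h\ge p$ cases and computes the ordinary least squares (OLS) fit to each. These fits are the *starts*, and they are *elemental* when $h=p$. A *concentration step* replaces a fit by the OLS fit to the cases that it covers (Ruppert 1992; Rousseeuw and Van Driessen 2006). Each start receives $k$ steps, and the *algorithm estimator* $b_A$ is the resulting fit with the smallest criterion. The choice $k=0$ is basic resampling, and $k=\infty$ means iteration to convergence.

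Hawkins (1993) studied the accuracy of elemental approximations. Hawkins and Olive (2002), cited below as HO, showed in their Lemma 1 that the best of $K$ elemental starts approaches $\beta$ no faster than $K^{-1/p}$. Their Remark 1 asserts that the best concentrated fit has the same rate, and their Remark 2 conjectures this for $L_1$ steps as well. They also conjectured that $\|b_A-\beta\|=O_P(K^{-1/(2p)})$ for $K\le\binom np$. Olive and Hawkins (2007) showed that the best of all elemental fits is within $O_P(n^{-1})$ of $\beta$. Adrover and Bianco (1995) studied the consistency and order of convergence of resampled $\tau$-estimates. For the asymptotic normality of the exact LTS estimator, see Víšek (2006) and Zuo (2022).

The effect of trimming and refitting is well understood near $\beta$. One step preserves the rate of a consistent initial estimator (Ruppert and Carroll 1980; He and Portnoy 1992), and repeated steps contract its error geometrically (Johansen and Nielsen 2013). The factor $\rho$ below and the local linearization that produces it come from this literature. Shen and Sanghavi (2019) give linear convergence results for concentration in mixed regression.

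An algorithm with many starts also visits points far from $\beta$, and we show that these can determine its rate. A fit whose slopes are wrong by a very large amount $t$ chooses its covered cases almost entirely by their predictors. OLS on those cases then has bias of order only $1/t$. Elemental fits have Cauchy-like tails, as HO's Remark 4 shows in the normal case, so among $K$ of them some have $t$ of order $K$. One step from such a start gives bias of order $1/K$, whatever the value of $p$. To our knowledge, neither this effect nor the resulting dependence of the error on $K$ has been described before.

Section 2 states the results, Section 3 discusses their use, and Section 4 works out the normal case. All proofs are in the appendix.

## 2 Exact Rates of Resampling Algorithms

The integers $p$ and $h$ are fixed. The number of starts $K=K_n\ge1$ and the number of steps $k=k_n\in\{0,1,\dots,\infty\}$ are arbitrary nonrandom sequences. The subsets are drawn uniformly, independently of each other and of the data. Ties are broken by index. Put

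$$\mu=h-p+1,\qquad \nu=\min(p,\mu),$$

so that $\nu=1$ for elemental starts. We use three conditions.

**(A)** The cases are iid. Either $x=z\in\mathbb R^d$ with $d=p$ (no intercept), or $x=(1,z^T)^T$ with $d=p-1\ge1$. The vector $z$ has a positive continuous density $\varphi$, and $\varphi(z)=O(\|z\|^{-d-5})$ as $\|z\|\to\infty$.

**(B)** The error $e$ is independent of $x$, and $E|e|^{\max(2,\nu)}<\infty$. Its density $f$ is even and strictly decreasing on $[0,\infty)$, with a bounded continuous derivative and finite Fisher information.

**(C)** The coverage satisfies $c/n=\alpha+O(n^{-1/2})$, where $0<\alpha<1$.

By affine equivariance we take $E(xx^T)=I_p$. Let $\sigma^2=Ee^2$, let $q_\gamma$ be the $\gamma$ quantile of $|e|$, and set

$$\rho(\gamma)=2q_\gamma f(q_\gamma)/\gamma\in(0,1),\qquad \rho=\rho(\alpha),\qquad \rho^\infty=0.$$

For $u\in\mathbb R^p$, let $w=w(u)\in\mathbb R^d$ be its slope part, and define

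$$\ell(u)=\min\Big\{\|u\|,\ \frac1{1+\|w(u)\|}\Big\}. \tag{2.1}$$

The first result shows that $\ell$ measures the quality of a start. Note that $\ell$ is small both near zero and at very large slopes.

**Proposition 1.** *Assume (A)–(C), and let $b^{(k)}$ be the result of $k$ concentration steps from $b$. There are a constant $C$ and random variables $\Delta_n=O_P(n^{-1/2})$ such that, with probability tending to one,*

$$C^{-1}\rho^k\ell(b-\beta)-\Delta_n\le\|b^{(k)}-\beta\|\le C\rho^k\ell(b-\beta)+\Delta_n$$

*simultaneously for all $b\in\mathbb R^p$ and all $1\le k\le\infty$.*

Write $Y_n\asymp_P r_n$ if both $Y_n/r_n$ and $r_n/Y_n$ are $O_P(1)$. Define

$$a_n=\begin{cases}K^{-1/p},&k=0,\\ \rho^kK^{-1/\nu},&k\ge1.\end{cases} \tag{2.2}$$

**Theorem 1.** *Under (A)–(C), the LTS algorithm estimator satisfies*

$$\|b_A-\beta\|\asymp_P a_n+n^{-1/2}.$$

*In particular, for elemental starts and $k\ge1$ the exact order is $\rho^k/K+n^{-1/2}$.*

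**Remark 1: The best start does not determine the rate.** Take $h=p\ge2$, $k=1$ and $K\sim\sqrt n$. The best start has error of order $n^{-1/(2p)}$, yet $b_A$ is root-$n$ consistent. Thus HO's Lemma 1 does not extend from starts to concentrated fits. The results invoked in their Remark 1 concern consistent initial estimators and do not cover distant starts. Their conclusion that a fixed $K$ gives an inconsistent estimator holds, under (A)–(C), exactly when $k$ does not tend to infinity.

When $a_n$ is the dominant term, the error has a limit law. Let $\mathbb S_0$ be the set of unit vectors with nonzero slope part, with surface measure $dv$. For $v\in\mathbb S_0$, let $j_v$ be the density of $x^Tv$, and let $\tau_v$ be the $\alpha$ quantile of $|x^Tv|$. Let the columns of $B_v$ be an orthonormal basis of $v^\perp$. With $(X_J,e_J)$ denoting the design matrix and errors of $p$ independent cases, put

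$$L_v(s)=j_v(s)E(x\mid x^Tv=s),\qquad M_v=E\big[xx^T1\{|x^Tv|\le\tau_v\}\big],$$

$$\psi(v)=\sigma^2M_v^{-1}\{L_v(\tau_v)-L_v(-\tau_v)\},$$

$$\Lambda(v)=j_v(0)^p\,E\big[\,|\det(e_J,X_JB_v)|\ \big|\ X_Jv=0\big].$$

The conditional expectations are those obtained by integrating $\varphi$ over hyperplanes.

**Theorem 2.** *Assume (A)–(C), $h=p$, $K\to\infty$ and $\sqrt n\,a_n\to\infty$.*

*(a) If $k=0$, then $K^{1/p}(b_A-\beta)$ converges in distribution to the law with density $\lambda\exp(-\lambda\omega_p\|u\|^p)$. Here $\lambda=f(0)^pE|\det X_J|$, and $\omega_p$ is the volume of the unit ball.*

*(b) If $k\ge1$ and $p\ge2$, then $\kappa=\int_{\mathbb S_0}\Lambda(v)\|\psi(v)\|^{-1}dv$ is finite and positive, and*

$$K\rho^{1-k}(b_A-\beta)\ \xrightarrow{d}\ \xi\,\frac{\psi(V)}{\|\psi(V)\|}.$$

*Here $\xi$ is exponential with mean $1/\kappa$, and $V$ is independent of $\xi$ with density $\Lambda/(\kappa\|\psi\|)$. The start that produces $b_A$ is at distance $\asymp_P K$ from $\beta$.*

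The next result treats the opposite regime. Let $\hat\beta_{LTS}$ be the exact estimator.

**Theorem 3.** *Assume (A)–(C) and $\sqrt n\,a_n\to0$. Suppose also that (i) $k=0$, or (ii) $k\to\infty$, or (iii) $h=p$ and the model has no intercept. Then $\sqrt n(b_A-\hat\beta_{LTS})\to0$ in probability, and*

$$\sqrt n(b_A-\beta)\xrightarrow{d}N_p\Big(0,\ \frac{E[e^21\{|e|\le q_\alpha\}]}{\alpha^2(1-\rho)^2}\,I_p\Big).$$

Case (iii) includes a single step from $K\gg\sqrt n$ starts. Its proof uses a topological argument to show that one step from some distant fit lands almost exactly on $\hat\beta_{LTS}$.

The LTA algorithm uses the same starts, takes an $L_1$ fit in each step, and selects by the LTA criterion. For $k=\infty$ it stops when the criterion no longer decreases.

**Theorem 4.** *Under (A)–(C), the error of the LTA algorithm estimator is $O_P(K^{-1/p}+n^{-1/2})$ if $k=0$, and $O_P(K^{-1/\nu}+n^{-1/2})$ if $k\ge1$.*

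**Remark 2: The two conjectures.** If $K\le\binom np$, then $n^{-1/2}\le K^{-1/(2p)}$. Theorems 1 and 4 therefore prove HO's conjectured bound for LTS and LTA, although (A)–(C) are more restrictive than the hypotheses of the conjecture. The bound is not sharp: the error is $o_P(K^{-1/(2p)})$ whenever $K\to\infty$ and $K=o(n^p)$. For $h=p\ge2$, Theorem 4 disproves the conjecture that $L_1$ concentration retains the rate of the best start.

## 3 Practical implications

The following statements concern LTS under (A)–(C).

1. For $k\ge1$, the estimator is root-$n$ consistent if and only if
$$k\log(1/\rho)+\nu^{-1}\log K\ge\tfrac12\log n-O(1).$$
Basic resampling needs $K$ at least of order $n^{p/2}$.

2. Starts should receive a step before they are compared. Suppose that $K\to\infty$, $K=o(n^{p/2})$, and only the start with the smallest criterion receives a fixed number of steps. By Theorem 1 and Proposition 1, the error remains of order $K^{-1/p}$.

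3. Larger starts can slow convergence even without outliers. For fixed $k\ge1$, the term $a_n$ worsens from order $K^{-1}$ at $h=p$ to order $K^{-1/p}$ at $h\ge2p-1$, because larger subsets give fewer distant starts.

**Remark 3: Outliers.** Condition (B) allows symmetric outlier-prone errors, such as a mixture of two centered normal distributions. It excludes one-sided contamination and contamination that depends on the predictors. A distant start selects cases by their predictors and so does not remove outliers in the response. Our results therefore do not weaken HO's warnings about heavily contaminated data.

## 4 An Example

Let $x\sim N_p(0,I_p)$ and $e\sim N(0,1)$, with no intercept, and put $u=b-\beta$. The residual $e-x^Tu$ has variance $s^2=1+\|u\|^2$. Conditioning on coverage multiplies this variance by $1-\rho$ and does not affect the part of $(x,e)$ that is independent of the residual. Hence the covered population has $E(xx^T)=I_p-\rho uu^T/s^2$ and $E(xe)=\rho u/s^2$. The population concentration step is

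$$u\longmapsto\frac{\rho u}{1+(1-\rho)\|u\|^2}. \tag{4.1}$$

For $\alpha=1/2$ we have $\rho=0.857$. One step takes an error of size $0.5$ to $0.41$, but takes an error of size $100$ to $0.06$.

Here $\psi(v)=\rho v/(1-\rho)$ and $\Lambda(v)=\Gamma\{(p+1)/2\}/\pi^{(p+1)/2}$. So for $h=p\ge2$, $k=1$ and $1\ll K\ll\sqrt n$, the variable $K\|b_A-\beta\|$ is asymptotically exponential with mean

$$\frac1\kappa=\frac{\rho}{1-\rho}\,\frac{\sqrt\pi\,\Gamma(p/2)}{2\,\Gamma\{(p+1)/2\}}.$$

For $\alpha=1/2$ this is $6.01$ at $p=2$ and $2.44$ at $p=10$. Since $\|\psi\|$ is constant, the proof of Theorem 2 shows that, with probability tending to one, the winning start is the one farthest from $\beta$.

## 5 Conclusion

Under (A)–(C), the error of the LTS resampling algorithm has exact order $a_n+n^{-1/2}$. The dimension enters the exponent for basic resampling, but it drops out once every elemental start receives a concentration step. We have not determined the limit law when $a_n$ is of order $n^{-1/2}$, or whether case (iii) of Theorem 3 holds with an intercept. For LTA we have proved only upper bounds.

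## Appendix

**Conventions.** By regression equivariance, take $\beta=0$. Write $u_j$ for the $j$th start, $u_{jk}$ for its $k$th iterate, and $u_A$ for the algorithm estimator. Let $F$ be the distribution function of $e$.

The constant $C$ and the nonnegative variable $\Delta_n=O_P(n^{-1/2})$ may change from line to line, but do not depend on $u$ or $k$. Inequalities involving the sample hold simultaneously in $u$ and $k$, with probability tending to one. By passing to subsequences, we may assume that each of $K$ and $k$ is constant or tends to infinity.

Condition (A) gives $E\|x\|^4<\infty$. It also shows that the integrals of $(1+\|x\|)\varphi$ over hyperplanes of $\mathbb R^d$ are uniformly bounded. Since $P(x^Tv=0)=0$ for $v\ne0$, compactness gives

$$\sup_{\|v\|=1}P(|x^Tv|\le\varepsilon)\to0\quad\text{as }\varepsilon\to0. \tag{A.1}$$

### The population step

Fix $\eta>0$ such that $\alpha$ is interior to $[3\eta,1-3\eta]$, and let $\gamma$ range over this interval. Define $q=q(u,\gamma)$ so that the slab $A=A(u,\gamma)=\{|e-x^Tu|\le q\}$ has probability $\gamma$. Put

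$$M=E[xx^T1_A],\qquad m=E[xe1_A],\qquad T=M^{-1}m.$$

All of these are continuous in $(u,\gamma)$.

**Lemma A.** *Uniformly in $u$ and $\gamma$:*

*(a) $I_p/C\le M\le I_p$ and $\|T\|\le C$;*

*(b) $M=\gamma I_p+O(\|u\|)$ and $T=\rho(\gamma)u+O(\|u\|^2)$;*

*(c) $\|u-T\|\ge\|u\|/C$;*

*(d) $\ell(u)/C\le\|T\|\le C\ell(u)$.*

*(e) As $t\to\infty$ and $\gamma\to\alpha$, $M(tv,\gamma)\to M_v$ and $tT(tv,\gamma)\to\psi(v)$, uniformly on compact subsets of $\mathbb S_0$. The function $\psi$ is continuous and odd, and $v^TM_v\psi(v)>0$.*

**Proof.** (a) For unit $v$, $v^TMv\ge\varepsilon^2\{\gamma-P(|x^Tv|\le\varepsilon)\}$. Apply (A.1), and note that $\|m\|\le\sigma$.

For the remaining parts put $a=x^Tu$ and $g(y)=\int_y^\infty sf(s)\,ds$. The function $g$ is positive, even and strictly decreasing on $[0,\infty)$, and $\int g=\sigma^2$. Conditioning on $x$ gives

$$m=E\big[x\{g(a-q)-g(a+q)\}\big]. \tag{A.2}$$

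(b) By (a), only small $u$ need be considered. Since $f$ is even and $f'$ is bounded,

$$F(a+q)-F(a-q)=2F(q)-1+O(a^2).$$

Hence $q=q_\gamma+O(\|u\|^2)$ and $M=\gamma I_p+O(\|u\|)$. Likewise $g(a-q)-g(a+q)=2qf(q)a+O(a^2)$ for bounded $q$. Thus $m=\gamma\rho(\gamma)u+O(\|u\|^2)$.

(c) For $u\ne0$, strict unimodality gives

$$u^TM(u-T)=E[a(a-e)1_A]=E\Big[a\int_0^qs\{f(a-s)-f(a+s)\}\,ds\Big]>0.$$

Use this and continuity on compact sets not containing zero. Use (b) for small $u$ and (a) for large $u$.

(d) By the bound on hyperplane integrals, $E[\|x\|g(a\pm q)]\le C\sigma^2/\|w\|$. With (a) and (b), this proves the upper bound. For the lower bound, (A.2) gives

$$u^Tm=E\big[|a|\{g(|a|-q)-g(|a|+q)\}\big], \tag{A.3}$$

and the integrand is positive when $a\ne0$. By (b) and continuity, it remains only to treat large $\|u\|$. For such $u$ we have $q\ge\|u\|/C$, by (A.1) and the inequality

$$P(|e-a|\le\varepsilon\|u\|)\le P(|a|\le2\varepsilon\|u\|)+P(|e|>\varepsilon\|u\|).$$

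Choose $R$ with $P(|e|>R)\le\eta$ and $P(\|z\|>R)\le\eta$. Each of the events $\{|a|\le q+R\}$ and $\{|a|\ge q-R\}$ has probability at least $2\eta$, so each meets the ball $\|z\|\le R$. By connectedness, the ball contains a point $z_0$ at which $\big||a|-q\big|\le R$. The set

$$\{z:\|z-z_0\|\le1,\ |(z-z_0)^Tw|\le1\}$$

has probability at least $1/\{C(1+\|w\|)\}$. On this set the integrand in (A.3) is at least

$$(q-R-1)\{g(R+1)-g(q)\}\ge\|u\|/C.$$

Therefore $\|T\|\ge\|m\|\ge1/\{C(1+\|w\|)\}$.

(e) Let $t\to\infty$, $\gamma\to\alpha$ and $v'\to v\in\mathbb S_0$, and take $u=tv'$. Then $|e/t-x^Tv'|\to|x^Tv|$, so $q/t\to\tau_v$ and $M\to M_v$. A change of variable in (A.2) gives

$$tm=\int g(y)\Big\{L_{v'}\Big(\frac{q+y}t\Big)-L_{v'}\Big(\frac{-q+y}t\Big)\Big\}\,dy.$$

By (A), $L_v(s)$ is jointly continuous, and it is bounded when $v$ lies in a compact subset of $\mathbb S_0$. Dominated convergence gives $tm\to M_v\psi(v)$. This proves locally uniform convergence and continuity. Finally, $L_{-v}(s)=L_v(-s)$, and

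$$v^TM_v\psi(v)=\sigma^2\tau_v\{j_v(\tau_v)+j_v(-\tau_v)\}>0.$$

QED

### The sample step

Let $H(u)$ be the set of cases covered by $u$. Let $M_n(u)$, $m_n(u)$ and $Q_n(u)$ be $n^{-1}$ times the sums over $H(u)$ of $x_ix_i^T$, $x_ie_i$ and $(e_i-x_i^Tu)^2$. A concentration step is $T_nu=M_n(u)^{-1}m_n(u)$. Let $A_n(u)$ be the slab whose half-width is the $c$th smallest absolute residual, and let $\gamma_n(u)$ be its population probability.

Slabs in $(z,e)$-space, including those that do not involve $e$, form a VC class. Their indicators multiplied by a fixed square-integrable function form a Donsker class (van der Vaart and Wellner 1996, Sections 2.5–2.6). On such a class the empirical process $\mathbb G_n=\sqrt n(P_n-P)$ is uniformly $O_P(1)$ and asymptotically equicontinuous in $L_2(P)$.

Almost surely no hyperplane contains more than $d+1$ of the points $(z_i,e_i)$. So $H(u)$ differs from the set of cases in $A_n(u)$ by at most $2d+2$ cases. Also $\max_i(\|x_i\|^2+\|x_ie_i\|)=o_P(\sqrt n)$. Hence, uniformly in $u$,

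$$|\gamma_n(u)-\alpha|+\|M_n(u)-M(u,\gamma_n(u))\|\le\Delta_n,$$

$$m_n(u)=m(u,\gamma_n(u))+n^{-1/2}\mathbb G_n(xe1_{A_n(u)})+o_P(n^{-1/2}). \tag{A.4}$$

It follows that $\|T_nu-T(u,\gamma_n(u))\|\le\Delta_n$. Since $\rho(\gamma)$ is Lipschitz, Lemma A yields

$$\|T_nu-\rho u\|\le C\|u\|^2+\Delta_n,\qquad \|u\|\le C\|u-T_nu\|+\Delta_n, \tag{A.5}$$

$$\ell(u)/C-\Delta_n\le\|T_nu\|\le C\ell(u)+\Delta_n. \tag{A.6}$$

The function $Q_n$ is the minimum, over all sets of $c$ cases, of $n^{-1}$ times the residual sum of squares. The least squares identity on $H(u)$ therefore gives

$$Q_n(u)-Q_n(T_nu)\ge\|u-T_nu\|^2/C. \tag{A.7}$$

There are finitely many subsets, so every orbit reaches a fixed point. Also, the minimizer $\hat u$ of $Q_n$ is a fixed point, and $\|\hat u\|\le\Delta_n$ by (A.5). The same identity on $H(\hat u)$ gives $Q_n(u)-Q_n(\hat u)\le C\|u-\hat u\|^2$. Since $Q_n(u_A)\le Q_n(u_{jk})$ and $Q_n(T_nu_A)\ge Q_n(\hat u)$, we obtain

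$$\|u_A-T_nu_A\|\le C\min_j\|u_{jk}-\hat u\|. \tag{A.8}$$

**Proof of Proposition 1.** Choose $\rho_1\in(\rho,\sqrt\rho)$. By (A.5), for small fixed $\delta$ the ball $\|u\|\le\delta$ is invariant under $T_n$, and on this ball $\|T_n^iu\|\le\rho_1^i\|u\|+\Delta_n$. Summing the errors in (A.5) gives, for $\|u\|\le\delta$,

$$\|T_n^ku-\rho^ku\|\le\sum_{i<k}\rho^{k-1-i}\big(C\rho_1^{2i}\|u\|^2+\Delta_n\big)\le C\rho^k\|u\|^2+\Delta_n. \tag{A.9}$$

After reducing $\delta$, we have on this ball

$$\rho^k\|u\|/C-\Delta_n\le\|T_n^ku\|\le C\rho^k\|u\|+\Delta_n. \tag{A.10}$$

The range of $T_n$ lies in a fixed ball $\|u\|\le C_0$, on which $Q_n\le C$. By (A.5) and (A.7), each step from a point of norm greater than $\delta$ lowers $Q_n$ by at least $\delta^2/C$. So an orbit starting in $\delta<\|u\|\le C_0$ enters the small ball within a bounded number of steps. By (A.6), its norm stays between two positive constants up to and including the time of entry. Hence (A.10) holds for all $\|u\|\le C_0$, with a larger $C$.

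Now apply (A.10), with $k-1$ steps, to $T_nu$, and use (A.6). The case $k=\infty$ follows by taking limits. QED

### The starts

Let $U$ be the OLS fit to $h$ independent cases with design matrix $X$ and error vector $\mathbf e$, and put $W=w(U)$. Each start has the law of $U$. For $h=p$, the order $s^p$ in the next lemma is the one behind HO's Lemma 1.

**Lemma B.** *(a) For $0<s\le1$, $P(\|U\|\le s)\le Cs^p$ and $P(\|W\|\ge1/s)\le Cs^\nu$. If $h=p$, then also*

$$\sup_{t>0}\,tP(\|W\|\ge t,\ \|z_1\|>R)\to0\quad\text{as }R\to\infty. \tag{A.11}$$

*(b) Let $s=s_n\le1$ with $ns\to\infty$, and let $\theta_n$ be nonrandom with $\|\theta_n\|\le1$. Then*

$$P\big(\min_j\|u_j-\theta_n\|>s\big)\le \exp(-Ks^p/C)+o(1),$$

$$P\big(\max_j\|w(u_j)\|<1/s\big)\le \exp(-Ks^\mu/C)+o(1).$$

**Proof.** (a) Choose the set $J$ of $p$ rows that maximizes $|\det X_J|$. Given $X$ and the errors outside $J$, the density of $U$ is at most

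$$f(0)^p\det(X^TX)/|\det X_J|\le C|\det X_J|,$$

by the Cauchy–Binet formula. The right side has finite mean, which proves the first bound.

Let $\zeta$ be a slope column of $X$, and let $D$ be its distance from the span of the other columns. Its coefficient in $U$ has absolute value at most $\|\mathbf e\|/D$. Write $D=\|N\zeta\|$, where the $\mu\times h$ matrix $N$ has orthonormal rows and depends only on the other columns. By Cauchy–Binet, some $\mu\times\mu$ submatrix of $N$ has absolute determinant at least $\binom h\mu^{-1/2}$. Its singular values are at most one, so its inverse has norm at most $C$.

Thus $D\le\varepsilon$ confines $\mu$ entries of $\zeta$ to intervals of length $C\varepsilon$, given all other entries of $X$. For those rows, bound $\varphi$ by its supremum over the relevant coordinate. By (A), this supremum is integrable in the remaining coordinates. Summing over the possible sets of rows gives $P(D\le\varepsilon)\le C\varepsilon^\mu$, and hence $P(D\le\varepsilon)\le C\varepsilon^\nu$ for every $\varepsilon>0$. Conditioning on $\mathbf e$ proves the second bound.

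For (A.11), repeat the argument with $\varphi(z_1)$ replaced by $\varphi(z_1)1\{\|z_1\|>R\}$. The factor contributed by the first row then tends to zero as $R\to\infty$.

(b) Take $r=p$ for the first assertion and $r=\mu$ for the second. We construct an event $\mathcal E$ for $h$ ordered cases that implies the required property of $U$ and satisfies

$$P(\mathcal E)\ge s^r/C,\qquad P(\mathcal E\mid\text{cases in positions }S)\le Cs^{r-|S|} \tag{A.12}$$

for every $S\subseteq\{1,\dots,h\}$.

For $r=p$, require that $X$ lie in a fixed compact set of positive probability on which its last $p$ rows are nonsingular. Require also that the first $h-p$ errors lie in $[-1,1]$ and that $\|U-\theta_n\|\le s$. Given $X$ and those errors, the last $p$ errors must lie in a uniformly bounded ellipsoid with axes between $s/C$ and $Cs$. This gives (A.12).

For $r=\mu$, write $X=(\tilde X,\zeta)$, where $\zeta$ is the last column. Let subscripts 1 and 2 denote the first $p-1$ and the last $\mu$ rows. Require that $\tilde X$ lie in a fixed compact set of positive probability on which $\tilde X_1$ is nonsingular, and that

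$$\|\zeta_1\|\le1,\qquad \|\zeta_2-\tilde X_2\tilde X_1^{-1}\zeta_1\|\le s,\qquad |\mathbf n^T\mathbf e|\ge1.$$

Here $\mathbf n$ is the normalized residual of $\zeta$ on $\tilde X$; for $p=1$ the terms involving $\tilde X$ are absent. Then $D\le s$, so $\|W\|\ge|\mathbf n^T\mathbf e|/D\ge1/s$. The last requirement has conditional probability at least $1/C$ given $X$, so $P(\mathcal E)\ge s^\mu/C$. Given the first $p-1$ cases, each remaining case is confined to a set of probability at most $Cs$. Again (A.12) holds.

Form $h$ disjoint blocks of $\lfloor n/h\rfloor$ cases. Among the tuples with one case from each block, let $\pi_n$ be the fraction that satisfy $\mathcal E$. Then $E\pi_n=P(\mathcal E)$. Classifying pairs of tuples by their common positions gives

$$\operatorname{Var}(\pi_n)/P(\mathcal E)^2\le C\sum_{S\ne\emptyset}(ns)^{-|S|}\to0.$$

These tuples make up at least a fixed fraction of all subsets of size $h$. So, with probability tending to one, a start has the required property with conditional probability at least $s^r/C$ given the data. The starts are conditionally independent, and (b) follows. QED

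Take $s=R(K^{-1/r}+n^{-1/2})$ with $R$ large. When $K\to\infty$, Lemma B gives

$$\min_j\|u_j\|=O_P(K^{-1/p}+n^{-1/2}),\qquad \min_j\|w(u_j)\|^{-1}=O_P(K^{-1/\mu}+n^{-1/2}). \tag{A.13}$$

For constant $K$ these statements are immediate. In particular,

$$\min_j\ell(u_j)=O_P(K^{-1/\nu}+n^{-1/2}). \tag{A.14}$$

### The theorems

**Proof of Theorem 1.** By (A.13), (A.14) and Proposition 1, $\min_j\|u_{jk}\|=O_P(a_n+n^{-1/2})$. The upper bound follows from (A.8) and (A.5).

For the lower bound, we may assume that $\sqrt n\,a_n$ either tends to infinity or is bounded. In the first case, Lemma B(a) and the union bound give, for $\varepsilon\le1/2$,

$$P\big(\min_j\|u_j\|\le\varepsilon K^{-1/p}\big)\le C\varepsilon^p,\qquad P\big(\min_j\ell(u_j)\le\varepsilon K^{-1/\nu}\big)\le C\varepsilon^\nu.$$

The first inequality settles $k=0$. The second, with Proposition 1, settles $k\ge1$.

In the second case it suffices to show that $1/(\sqrt n\|u_A\|)=O_P(1)$. If this fails, then along a subsequence $P(\sqrt n\|u_A\|\le\varepsilon_n)$ stays bounded away from zero for some $\varepsilon_n\to0$. The unit ball contains a growing number of disjoint closed balls of radius $\varepsilon_n$. So there are centers $t_n$ with $\|t_n\|\le1$ and

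$$P(\|\sqrt n\,b_A-t_n\|\le\varepsilon_n)\to0\quad\text{under }\beta=0.$$

By regression equivariance, the probability of the same event under $\beta=t_n/\sqrt n$ stays bounded away from zero. But (A) and (B) make the model differentiable in quadratic mean, so these two sequences of laws are mutually contiguous (van der Vaart 1998, Lemma 7.6, Theorem 7.2 and Example 6.5). The independent choice of subsets does not affect contiguity. This is a contradiction. QED

**Proof of Theorem 2.** The function $s\mapsto Q_n(su)$ is continuous and piecewise quadratic. Except at finitely many points, its derivative is $2u^TM_n(su)\{su-T_n(su)\}$. Integrating, and using Lemma A(b), (A.4) and (A.5), we find for $\|u\|\le1$ that

$$Q_n(u)-Q_n(0)=\alpha(1-\rho)\|u\|^2+O(\|u\|^3+\Delta_n\|u\|).$$

By Theorem 1, $u_A=O_P(a_n)$. Therefore $\|u_A\|=\min_j\|u_{jk}\|+o_P(a_n)$. We show that the rescaled final fits converge, on bounded sets, to a Poisson process with a unique point nearest the origin. The rescaled $u_A$ then converges to that point.

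An elemental fit has density

$$f_U(u)=E\Big[|\det X_J|\prod_{i\in J}f(x_i^Tu)\Big].$$

(a) We use an overlap calculation of the kind familiar from Poisson limits for U-statistics (Silverman and Brown 1978). Put $s=K^{-1/p}$. For a bounded Borel set $B$, let $\pi_n(B)$ be the fraction of all elemental fits that lie in $sB$. Since $f_U(u)\to\lambda$ as $u\to0$, we have $KE\pi_n(B)\to\lambda\operatorname{vol}(B)$.

If two sets share $i$ cases and both fits lie in $sB$, then all $2p-i$ cases satisfy $|e|\le C_Bs\|x\|$. Thus

$$\operatorname{Var}\pi_n(B)=O\Big(\sum_{i=1}^pn^{-i}s^{2p-i}\Big)=o(K^{-2}).$$

So $K\pi_n(B)\to\lambda\operatorname{vol}(B)$ in probability. Given the data, the counts of starts in disjoint sets are multinomial. Hence $\{K^{1/p}u_j\}$ converges to a Poisson process of constant intensity $\lambda$, whose nearest point has the stated density.

(b) Let $v\in\mathbb S_0$. In the formula for $f_U(tv)$, substitute $X_Jv=y/t$. Since $|\det X_J|=t^{-1}|\det(y,X_JB_v)|$,

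$$t^{p+1}f_U(tv)=\int\prod_i\{f(y_i)j_v(y_i/t)\}\ E\big[|\det(y,X_JB_v)|\ \big|\ X_Jv=y/t\big]\,dy.$$

The absolute determinant is at most $\sum_i|y_i|\prod_{l\ne i}\|x_l\|$. Dominated convergence therefore gives the limit $\Lambda(v)$, uniformly on compact subsets of $\mathbb S_0$. Moreover $\Lambda(v)>0$, because the support of $x$ given $x^Tv=0$ spans $v^\perp$. In polar coordinates this says that, as $t\to\infty$,

$$t\,P\big\{(t/\|U\|,\ U/\|U\|)\in ds\times dv\big\}\to ds\,\Lambda(v)\,dv \tag{A.15}$$

on compact subsets of $(0,\infty)\times\mathbb S_0$. This calculation is also valid for $p=1$.

By Lemma A(d) and (e), $\|\psi(v)\|^{-1}\le C\|w(v)\|$. By (A.15) and Lemma B(a),

$$\int\Lambda(v)\|w(v)\|\,dv\le\liminf_{t\to\infty}tP(\|W\|\ge t)<\infty.$$

Hence $0<\kappa<\infty$.

Here $K=o(\sqrt n)$, so the subsets are disjoint with probability tending to one, and we may treat the starts as iid. By (A.15), the points

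$$(s_j,v_j)=(K/\|u_j\|,\ u_j/\|u_j\|)$$

converge to a Poisson process with intensity $ds\,\Lambda(v)\,dv$. By Lemma A(e), (A.9) and $\Delta_n=o_P(a_n)$,

$$K\rho^{1-k}u_{jk}=s_j\psi(v_j)+o_P(1),$$

uniformly over the points $(s_j,v_j)$ in any compact subset of $(0,\infty)\times\mathbb S_0$.

It remains to exclude the other starts. By Proposition 1, if $K\rho^{1-k}u_{jk}$ lies in a given bounded set, then $\ell(u_j)\le R_0/K$ for a constant $R_0$. The probability that any start has $\|u_j\|\le R_0/K$ is $O(K^{1-p})\to0$. So only starts with $\|w(u_j)\|\ge\varepsilon K$ matter, where $\varepsilon=1/(2R_0)$. The probability that any start has $\|w(u_j)\|>RK$ is at most $C/R$.

If there is an intercept, its value in $U$ is $e_1-z_1^TW$. On $\{\|W\|\ge\varepsilon K\}$ it is at most $(R+1)\|W\|$ in absolute value, unless $\|z_1\|>R$ or $|e_1|>\varepsilon K$. These exceptions are controlled by (A.11) and by $KP(|e|>\varepsilon K)\to0$. Thus, with probability arbitrarily close to one, all relevant $(s_j,v_j)$ lie in a fixed compact set.

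The rescaled final fits therefore converge to the Poisson process $\{s\psi(v)\}$. In the coordinates $r=s\|\psi(v)\|$ and $v$, its intensity is $dr\,\Lambda(v)\|\psi(v)\|^{-1}dv$. The point with the smallest $r$ has the stated law. The corresponding $s$ is finite and positive, which proves the assertion about the winning start. QED

**Proof of Theorem 3.** By (A.4), Lemma A(b) and asymptotic equicontinuity, for each fixed $R$ we have, uniformly on $\|u\|\le R/\sqrt n$,

$$T_nu=\rho u+\frac1{\alpha n}\sum_{i=1}^nx_ie_i1\{|e_i|\le q_\alpha\}+o_P(n^{-1/2}).$$

Taking $u=\hat u$ gives the known normal limit of the exact estimator. Subtracting that equation gives, on the same sets,

$$T_nu-\hat u=\rho(u-\hat u)+o_P(n^{-1/2}). \tag{A.16}$$

By Theorem 1, this applies to $u_A$. In view of (A.8), it is therefore enough to prove that

$$\min_j\|u_{jk}-\hat u\|=o_P(n^{-1/2}). \tag{A.17}$$

(i) Here $Kn^{-p/2}\to\infty$. By Lemma B(b), each fixed open ball contains some $\sqrt n\,u_j$ with probability tending to one. Since $\sqrt n\,\hat u$ is tight, a finite covering gives (A.17).

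(ii) Fix an integer $i$, and let $j$ minimize $\ell(u_j)$. By Proposition 1 and (A.14), $\|u_{j,k-i}\|\le\Delta_n+o_P(n^{-1/2})$, where $\Delta_n$ does not depend on $i$. Applying (A.16) $i$ times gives $\|u_{jk}-\hat u\|\le\rho^i\Delta_n+o_P(n^{-1/2})$. Since $i$ is arbitrary, (A.17) follows.

(iii) By the first two cases, we may take $k\ge1$ constant, so that $K/\sqrt n\to\infty$. Now $\mathbb S_0$ is the whole unit sphere. Put

$$Z_n(v)=M_v^{-1}\mathbb G_n\big(xe1\{|x^Tv|\le\tau_v\}\big).$$

This process is even in $v$, uniformly $O_P(1)$, and asymptotically equicontinuous. By (A.4), Lemma A(e) and the equicontinuity of $\mathbb G_n$,

$$\sqrt n\,T_n(\sqrt n\,v/s)=s\psi(v)+Z_n(v)+o_P(1), \tag{A.18}$$

uniformly in $v$ and $0<s\le R$. Averaging $Z_n$ over spherical caps of radius $1/n$ gives a continuous even function $\tilde Z_n$ with $\sup_v\|\tilde Z_n(v)-Z_n(v)\|=o_P(1)$.

We claim that there are $s^*\ge0$ and a unit vector $v^*$ with

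$$s^*\psi(v^*)+\tilde Z_n(v^*)=\sqrt n\,\hat u. \tag{A.19}$$

To see this, define

$$Y(v)=M_v\{\sqrt n\,\hat u-\tilde Z_n(v)\},\qquad s(v)=\frac{v^TY(v)}{v^TM_v\psi(v)},\qquad \Phi(v)=Y(v)-s(v)M_v\psi(v).$$

The denominator is positive by Lemma A(e). The function $Y$ is even, while $s$ and $\psi$ are odd. So $\Phi$ is continuous and even, and $\Phi(v)\perp v$.

For $p=1$ this forces $\Phi=0$. For $p\ge2$, suppose that $\Phi$ has no zero. Then

$$v\cos\theta+\frac{\Phi(v)}{\|\Phi(v)\|}\sin\theta,\qquad 0\le\theta\le\pi/2,$$

is a homotopy from the identity to an even self-map of the sphere. The identity has degree one, while an even self-map has even degree (Hatcher 2002, Section 2.2). Hence $\Phi(v^*)=0$ for some $v^*$. Replacing $v^*$ by $-v^*$ if necessary gives (A.19). Since $\|\psi\|$ is bounded below, $s^*=O_P(1)$.

Let $K'=\min(K,\lfloor n^{2/3}\rfloor)$. Each of the first $K'$ subsets meets another of them with probability at most $K'p^2/n\to0$. So, with probability tending to one, at least $K'/2$ of them are mutually disjoint, and these give independent copies of $U$.

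Since $K'/\sqrt n\to\infty$, (A.15) shows that each fixed nonempty open subset of $(0,\infty)\times\mathbb S_0$ contains some point $(\sqrt n/\|u_j\|,u_j/\|u_j\|)$ with probability tending to one. By a finite covering, one of these points is within $o_P(1)$ of $(s^*,v^*)$. For this $j$, (A.18), (A.19) and equicontinuity give $T_nu_j-\hat u=o_P(n^{-1/2})$. By (A.16), the remaining $k-1$ steps preserve this relation. QED

**Proof of Theorem 4.** Let $R_n(u)=n^{-1}\sum_{i\in H(u)}|e_i-x_i^Tu|$. An $L_1$ step cannot increase $R_n$. The functions $x\operatorname{sign}(e-x^Tb)1_A$, with $b\in\mathbb R^p$ and $A$ a slab, also form a Donsker class.

For unit $v$, the function $t\mapsto R_n(tv)$ is continuous and piecewise linear. Where its derivative exists, it is within $\Delta_n$ of

$$G(t,v)=E\big[x^Tv\operatorname{sign}(tx^Tv-e)1_A\big]=E\Big[|x^Tv|\int_0^q\{f(t|x^Tv|-s)-f(t|x^Tv|+s)\}\,ds\Big],$$

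where $A=A(tv,\gamma)$, $q=q(tv,\gamma)$ and $\gamma=\gamma_n(tv)$.

The function $G$ is continuous in $(t,v,\gamma)$ and positive for $t>0$. Uniformly in $v$ and $\gamma$, we have $G/t\to2\{f(0)-f(q_\gamma)\}>0$ as $t\to0$, and $G=E[|x^Tv|1_A]+o(1)$ as $t\to\infty$. With (A.1), this gives $\min(t,1)/C\le G\le Ct$. Integrating,

$$\|u\|\min(\|u\|,1)/C-\Delta_n\|u\|\le R_n(u)-R_n(0)\le C\|u\|^2+\Delta_n\|u\|.$$

Let $r_n\ge n^{-1/2}$ be bounded, and suppose that some fit visited by the algorithm is $O_P(r_n)$. The upper bound and monotonicity give $R_n(u_A)-R_n(0)\le O_P(r_n^2)$. The lower bound then gives $u_A=O_P(r_n)$. By (A.13), we may always take $r_n=K^{-1/p}+n^{-1/2}$. It remains to obtain $r_n=K^{-1/\mu}+n^{-1/2}$ when $k\ge1$ and $K\to\infty$.

Let $b$ be an $L_1$ fit to $H(u)$. At most $d+1$ of its residuals vanish. The subgradient condition and the uniform bound on $\mathbb G_n$ therefore give

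$$\big\|E[x\operatorname{sign}(e-x^Tb)1_A]\big\|\le\Delta_n,\qquad A=A_n(u),$$

where the expectation is over a new case. Let $q$ be the half-width of $A$, and put $B=\{|x^Tu|\le q\}$. The sets $A$ and $B$ differ only where $\big||x^Tu|-q\big|\le|e|$. The bound on hyperplane integrals gives

$$E\big[(1+\|x\|)\,|1_A-1_B|\big]\le C/\|w\|.$$

For large $\|w\|$ we thus have $P(B)\ge\alpha/2$. Since $B$ depends only on $x$, (A.1) yields

$$\|b\|\min(\|b\|,1)/C\le E\big[x^Tb\,\{2F(x^Tb)-1\}1_B\big]\le\|b\|\,(C/\|w\|+\Delta_n).$$

Apply this to the start with the largest $\|w\|$. By (A.13), its first iterate is $O_P(K^{-1/\mu}+n^{-1/2})$. QED
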